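# Approximating Tail Risk at All Levels with Minimum Information Vine Copulas

Claude

*Autonomous unpublished manuscript*

Risk analysis is largely concerned with rare events. The existing approximation theorem for minimum information vines, however, assumes a density that is continuous and nonzero on the closed unit cube, and this excludes tail dependence. This article proves an approximation theorem in relative error. We supplement the polynomial basis with the logarithm of the distance to the nearest corner and with the angle at that corner. Each resulting vine has finitely many basis functions and finitely many conditioning bins. On any regular vine, these models approximate the probability of leaving a box to any relative accuracy, simultaneously for all boxes, if and only if the target copula is tail regular, meaning that its exit probabilities have scaling limits. The target need not have a density. The main tool is a theorem on bivariate kernels that obey power-type bounds and have a balanced scaling limit: the tail of the minimum information copula is determined by that limit and is stable under perturbation. For kernels with a power singularity we obtain the tail explicitly and locate the threshold at which tail dependence appears. The approximation theorem gives the existence of suitable constraint values, without a rate. Fitting by moments is shown to be consistent at all levels for correctly specified bivariate models above the threshold.

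**KEY WORDS:** Copula; entropic optimal transport; information; tail dependence; vine

## 1. INTRODUCTION

A model that misstates every probability by at most 0.001 may be useless for an event of probability 0.00001. An approximation theorem for risk models should therefore control relative errors, and should do so at every return period.

Vines⁽¹˒²⁾ assemble a multivariate distribution from bivariate copulas. Bedford, Daneshkhah, and Wilson⁽³⁾ proved that these copulas can be taken from a finite-dimensional minimum information family, provided the target density is continuous and nonzero on the closed cube. Such densities are bounded, so they have no tail dependence. In their Section 5.3 the authors fit polynomial bases to tail dependent data and find that the tail is underestimated. They suggest basis functions concentrated at the corner, and leave the matter for future work.

The difficulty is that a minimum information copula is defined implicitly. Its density is $d^{(1)}(u)d^{(2)}(v)A(u,v)$, where the analyst chooses the kernel $A$ and the two weights solve nonlinear integral equations over the whole square. A singularity placed in $A$ might be cancelled by the weights, and a change made far from the corner might alter the tail.

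The main objective of this article is to determine which copulas minimum information vines can approximate at all levels. We proceed in three steps.

1. For bivariate kernels with power-type bounds and a balanced scaling limit, the tail of the copula depends only on that limit, and stably so (Theorem 1 and Corollary 1).
2. For the kernel $(u+v)^{-a}e^{G}$, with $G$ continuous in $u$, $v$ and $u/(u+v)$, tail dependence occurs exactly when $a>1$. Its angular density is then explicit (Theorem 2).
3. Vines with such kernels in the first tree, and polynomial kernels on finitely many bins in the later trees, approximate exactly the tail regular copulas in uniform relative error (Theorem 3). This covers both tails of every variable, every fixed dimension and every regular vine.

Minimum information copulas have been developed further by Bedford and Wilson,⁽⁴⁾ Daneshkhah *et al.*,⁽⁵⁾ and Sei and Yano.⁽⁶⁾ Mroz *et al.*⁽⁷⁾ showed that simplified vines are dense in the uniform metric, which does not register tails. Joe *et al.*⁽⁸⁾ derived the tail of a vine from given pair copulas, and identified the special role of the first tree. The X-vines of Kiriliouk *et al.*⁽⁹⁾ and the Dirichlet mixtures of Boldi and Davison⁽¹⁰⁾ are flexible models for the limiting tail alone. Our gluing argument follows the pattern of Refs. 8 and 9.

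A minimum information copula is also an entropic optimal transport plan. Stability theorems for these plans⁽¹¹˒¹²⁾ use weak or total variation type distances, which do not control relative errors on events of vanishing probability. De Valk and Segers⁽¹³⁾ studied the tails of unregularized quadratic transport plans. To our knowledge, the three results above are new. The proof of Theorem 1 adapts two classical devices: doubling of variables, from the theory of viscosity solutions,⁽¹⁴⁾ and an extremal argument of Choquet–Deny type.⁽¹⁵⁾

## 2. COPULAS AND VINES ON THE TAIL SCALE

### 2.1. Levels and Sides

Let $m=1$ if only lower tails are of interest, and $m=2$ if both tails are. Put
$$E=\{1,\dots,m\}\times[0,\infty),\qquad \bar E=\{1,\dots,m\}\times\mathbb R .$$
A point $x=(i,z)$ has *side* $i$ and *level* $z$. In arithmetic expressions and inequalities $x$ stands for its level, and $x+t$ is the point $(i,z+t)$. The measure $dx$ is Lebesgue measure on levels times the uniform probability on sides.

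We identify $E$ with the unit interval, up to null sets. For $m=1$, set $u=e^{-x}$. For $m=2$, set $u=e^{-x}/2$ on side 1 and $u=1-e^{-x}/2$ on side 2. Write $\bar u=e^{-x}$, so that $\bar u=u$ when $m=1$ and $\bar u=2\min(u,1-u)$ when $m=2$. The order of $u$ extends to $\bar E$: first side 1 by decreasing level, then side 2 by increasing level.

Copula densities correspond to densities on $E^d$ whose univariate marginals are all $e^{-x}$. We call these densities *standard*. Functions on $E^d$ are extended by zero to $\bar E^d$, and we define
$$f^t(x)=e^tf(x_1+t,\dots,x_d+t),\qquad \|f\|_0=\int_{\max_j x_j>0}|f|,\qquad \|f\|=\sup_{t\ge0}\|f^t\|_0 .$$
Thus $\|f-g\|\le\epsilon$ means that, for every $t$, the $L^1$ error beyond level $t$ is at most $\epsilon e^{-t}$.

### 2.2. The C-Projection

Write $I(f|g)=\int f\ln(f/g)$. We use the following known result (Ref. 16, Theorem 2.1, which builds on Csiszár⁽¹⁷⁾). Suppose $W$ is positive and integrable on $E^2$, and some standard density has finite information relative to $W$. Then exactly one standard density has the form
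$$\mathcal P(W)(x,y)=\alpha(x)\beta(y)W(x,y)$$
with $\alpha,\beta$ positive and measurable. It is the unique minimizer of $I(\cdot|W)$ among standard densities. Following Ref. 3, we call it the *C-projection* of $W$.

Multiplying $W$ by a function of $x$ or of $y$ does not change the projection. In particular, it is defined for $A=\exp(\sum_r\lambda_rh_r)$ whenever $|h_r|\le C(1+x+y)$, because $e^{-n(x+y)}A$ is integrable for large $n$. The minimizing property shows that $\mathcal P(A)$ is the minimum information copula for its own values of $\mathbb E h_r$.

**LEMMA 1.** *If $\pi$ is a positive standard density on $E^2$ and $|g|\le\epsilon(1+x+y)$ with $\epsilon\le 1/4$, then $I(\mathcal P(\pi e^g)\,|\,\pi)\le6\epsilon$.*

*Proof.* The kernel $\pi e^g$ is integrable. With $\pi'=\mathcal P(\pi e^g)$, minimality gives $I(\pi'|\pi)\le\int g(\pi'-\pi)\le6\epsilon$. $\square$

We call the projection of $\exp(\text{polynomial in }u,v)$ a *polynomial copula*. Its density is bounded and Lipschitz, since the weights inherit the smoothness of the kernel.⁽³⁾ Polynomial copulas are $L^1$-dense among copula densities. Indeed, Bernstein smoothing and mixing with the independence copula reduce the claim to positive continuous densities. For these it follows from the Weierstrass theorem, Lemma 1 and Pinsker's inequality.

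### 2.3. Vines

Let $f_1,f_2\ge0$ have the same finite mass $M$ on $\bar E$, and let $F_1,F_2$ be their normalized distribution functions. For a copula density $c$, put
$$J_c(f_1,f_2)(x,y)=M^{-1}f_1(x)f_2(y)\,c(F_1(x),F_2(y)),$$
with $J_c=0$ if $M=0$.

Consider an edge of a regular vine above the first tree, with conditioned set $\{j,k\}$, conditioning set $D$ and $S=D\cup\{j,k\}$. It joins two edges whose variable sets are $Dj=D\cup\{j\}$ and $Dk=D\cup\{k\}$. The marginal densities of a vine distribution $g$ satisfy⁽¹⁾
$$g_S(\cdot,\cdot,x_D)=J_{c(x_D)}\big(g_{Dj}(\cdot,x_D),\,g_{Dk}(\cdot,x_D)\big),\tag{1}$$
where $c(x_D)$ is the conditional copula density on that edge. Every density satisfies Equation (1) with its own conditional copulas.

**LEMMA 2.** *If $c$ is bounded by $L$ and $L$-Lipschitz in each variable, and $c'$ is any copula density, then*
$$\|J_c(g_1,g_2)-J_{c'}(f_1,f_2)\|_1\le(4L+1)\sum_{r=1}^2\|g_r-f_r\|_1+M\|c-c'\|_1,$$
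*where $M$ is the mass of $f_1$.*

*Proof.* A change of variables shows that $\|J_c(f_1,f_2)-J_{c'}(f_1,f_2)\|_1=M\|c-c'\|_1$. So let $c'=c$. For probability densities the bound holds with constant $2L$, because distribution functions differ by at most the $L^1$ distance of their densities. In general, if $M'$ is the mass of $g_1$, use $|M-M'|\le\|g_1-f_1\|_1$ and $M\|g_r/M'-f_r/M\|_1\le2\|g_r-f_r\|_1$. $\square$

## 3. THE TAIL OF A BIVARIATE MINIMUM INFORMATION COPULA

### 3.1. The Corners Determine the Tail

**DEFINITION 1.** A *tail density* is a positive continuous function $\mu$ on $\bar E^2$ such that $\mu^t=\mu$ for all $t$, and which is balanced:
$$\int\mu(x,y)\,dy=e^{-x},\qquad \int\mu(x,y)\,dx=e^{-y}.$$
A measurable kernel $W$ on $E^2$ is *admissible* if there are positive constants $M$, $\eta$ and $c_R$ $(R>0)$ such that
$$c_R\,\mathbf 1\{|x-y|\le R\}\le e^{\max(x,y)}W(x,y)\le Me^{-\eta|x-y|}\quad\text{for all }R.\tag{2}$$

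An admissible kernel has a C-projection. To see this, take the standard density under which the two levels have the same integer part and the coordinates are otherwise independent. It is bounded by a multiple of $W$.

**THEOREM 1.** *Let $W_n$ be admissible with common constants. Suppose that $W_n^t\to\mu$ locally uniformly as $n,t\to\infty$ jointly, where $\mu$ is a tail density. Then suitable versions of $\pi_n=\mathcal P(W_n)$ have the following properties.*

*(i) For every $\epsilon>0$ there is a $C$ such that $\pi_n\le Ce^{\epsilon|x-y|}W_n$ for all large $n$.*

*(ii) As $n,t\to\infty$ jointly, $\pi_n^t\to\mu$ locally uniformly and $\|\pi_n^t-\mu\|_0\to0$.*

*Proof.* See Appendix A. $\square$

Take the sequence to be constant. The theorem then says that multiplying $W$ by a factor that is bounded above and below, and tends to 1 at the corners, leaves the limiting tail exactly as it was. The factor need not be close to 1 elsewhere. With varying $n$ we obtain an analogue of Lemma 1 of Ref. 3 that holds at all levels.

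**COROLLARY 1.** *In Theorem 1, suppose also that $W$ is admissible, $W^t\to\mu$ locally uniformly, and $|\ln(W_n/W)|\le\epsilon_n(1+x+y)$ with $\epsilon_n\to0$. Then $\|\mathcal P(W_n)-\mathcal P(W)\|\to0$.*

*Proof.* Given $\epsilon>0$, Theorem 1 provides $t_0$ such that both shifted projections are within $\epsilon$ of $\mu$ in $\|\cdot\|_0$, for $t\ge t_0$ and large $n$. For $t\le t_0$ their distance is at most $e^{t_0}\|\mathcal P(W_n)-\mathcal P(W)\|_1$, which tends to zero by Lemma 1. $\square$

### 3.2. Basis Functions for the Corners

Let $\bar u=e^{-x}$, $\bar v=e^{-y}$, and let $w=\bar u/(\bar u+\bar v)$ be the angle at the nearest corner. A *corner function* is a function $G$ that equals $G_{ii'}(\bar u,\bar v,w)$ on each pair of sides $(i,i')$, with $G_{ii'}$ continuous on $[0,1]^3$. It is a *corner polynomial* if each $G_{ii'}$ is a polynomial. We consider the kernels
$$A=(\bar u+\bar v)^{-a}e^{G},\qquad a\in\mathbb R,\tag{3}$$
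and write $\gamma_{ii'}(w)=G_{ii'}(0,0,w)$. Here $-a$ is the Lagrange multiplier of the basis function $h_0=\ln(\bar u+\bar v)$. The notation $\asymp$ means that a ratio is bounded above and below by positive constants.

**THEOREM 2.** *Let $G$ be a corner function, let $A$ be given by Equation (3), and let $(U,V)$ have the copula $\pi=\mathcal P(A)$.*

*(i) If $a>1$, there are $\theta\in(0,a-1)$ and positive constants $\rho_i,\rho'_{i'}$ such that*
$$\mu=\rho_i\rho'_{i'}\,\bar u^{\theta+1}\bar v^{a-\theta}(\bar u+\bar v)^{-a}e^{\gamma_{ii'}(w)}\tag{4}$$
*is a tail density and $\|\pi^t-\mu\|_0\to0$. For $m=1$, $\theta$ is the unique value at which the probability density*
$$h(w)\propto w^{\theta-1}(1-w)^{a-2-\theta}e^{\gamma(w)}$$
*has mean $1/2$, and*
$$\lim_{t\downarrow0}t^{-1}\Pr(U\le tu,\,V\le tv)=2\int_0^1\min\{(1-w)u,\,wv\}\,h(w)\,dw.\tag{5}$$

*(ii) If $a=1$, then $\Pr(\bar U\le t,\bar V\le t)\asymp t/\ln(1/t)$ as $t\downarrow0$.*

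*(iii) If $a<1$, then the copula density is $\asymp(\bar u+\bar v)^{-a}$, and $\Pr(\bar U\le t,\bar V\le t)\asymp t^{2-a}$.*

*Parts (ii) and (iii) hold for every bounded measurable $G$.*

*Proof.* See Appendix A. $\square$

### 3.3. Example

Take $m=1$. Any finite set of bounded basis functions gives the case $a=0$, so the tail dependence coefficient is exactly zero. The positive values reported for polynomial bases in Ref. 3 come from an estimator designed for extreme value copulas,⁽¹⁸⁾ which need not vanish under tail independence. If the target has coefficient $\lambda>0$, the relative error in $\Pr(U<t\text{ or }V<t)$ tends to $\lambda/(2-\lambda)$, however many bounded functions are used.

Now use $\ln(u+v)$ together with any polynomials in $u$ and $v$. Then $\gamma$ is constant. For $a>1$, the density $h$ is a beta density with both parameters equal to $(a-1)/2$, which is the symmetric Dirichlet model of Coles and Tawn.⁽¹⁹⁾ The values $a=2,3,5$ give tail dependence coefficients $1-2/\pi$, $1/2$ and $5/8$, whatever the polynomial coefficients may be.

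Thus the logarithm creates tail dependence, and basis functions involving $w$ are needed to give it any other shape.

### 3.4. Fitting by Moments

**COROLLARY 2.** *Fix $h_0=\ln(\bar u+\bar v)$ and finitely many corner polynomials, linearly independent modulo functions of the form $\phi(u)+\psi(v)$. Take independent observations from a member $\pi$ of the resulting minimum information family with $a>1$. Almost surely, for all large sample sizes, exactly one member $\hat\pi$ reproduces the sample means of the basis functions, and $\|\hat\pi-\pi\|\to0$.*

*Proof.* See Appendix A. $\square$

Within this family, therefore, finitely many sample means give estimates that are uniformly accurate at levels far beyond the data.

## 4. CONSTRUCTING APPROXIMATIONS THAT HOLD AT ALL LEVELS

### 4.1. The Approximation Theorem

From now on $m=2$. A *box* is a set $B=\prod_{j=1}^d[s_j,1-s_j']\subset[0,1]^d$. Leaving a box is the event that at least one variable breaches its lower or upper limit. We use the same letter for a copula and its probability measure. With $e(B)=\sum_j(s_j+s_j')$, every copula $C$ satisfies
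$$e(B)/d\le C(B^c)\le e(B).\tag{6}$$

**DEFINITION 2.** A copula $C$ is *tail regular* if
$$\lim_{t\downarrow0}\ t^{-1}\,C\Big(\big(\textstyle\prod_j[ts_j,1-ts_j']\big)^c\Big)$$
exists for all $s,s'\in[0,\infty)^d$.

This is the usual multivariate regular variation condition of extreme value theory,⁽²⁰⁾ applied to both tails. It allows singular copulas, tail independence, and tail dependence confined to subsets of the variables. The Gaussian, $t$, Clayton and Gumbel copulas all satisfy it.

**DEFINITION 3.** A *corner vine* on a regular vine $\mathcal V$ is a vine copula specified as follows.

1. Each copula in the first tree is the C-projection of a kernel (3), with $a>1$ and $G$ a corner polynomial.
2. On each later edge, the range of the conditioning variables is divided into finitely many bins, and each bin carries one polynomial copula. For some fixed $l\in D$, a bin specifies the side of each conditioning variable, an interval for $\bar u_l$, and an interval for each ratio $\bar u_{l'}/\bar u_l$, $l'\in D\setminus\{l\}$.

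Every pair copula in a corner vine is thus a minimum information copula with finitely many constraints, drawn from one fixed countable list of basis functions.

**THEOREM 3.** *Let $d\ge2$, let $\mathcal V$ be any regular vine on $d$ variables, and let $C$ be any $d$-dimensional copula. The following are equivalent.*

*(a) $C$ is tail regular.*

*(b) For every $\epsilon>0$ there is a corner vine $\hat C$ on $\mathcal V$ such that*
$$(1-\epsilon)\,C(B^c)\le\hat C(B^c)\le(1+\epsilon)\,C(B^c)\quad\text{for every box }B.$$

*In (b), one may take $a=3$ on every edge of the first tree.*

*Proof.* See Appendix A. $\square$

Statement (b) includes uniform approximation of the distribution function. By inclusion–exclusion it also controls joint extremes. Choose any subset of the variables and a tail of probability $t$ for each. The probability that they all fall in these tails is then reproduced to within $d\,2^d\epsilon t$. So a single finite model reproduces the tail dependence coefficients of all orders and in all directions, together with their values at every finite threshold.

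### 4.2. Reduction to Regular Densities

The proof first replaces $C$ by a nearby copula with a well-behaved density. Put $\operatorname{spr}(x)=\max_jx_j-\min_jx_j$. We call a standard density $f$ on $E^d$ *regular* if it has two properties.

**(R1)** It is positive and continuous, $f\le Me^{-\max_jx_j-\operatorname{spr}(x)}$ for some $M$, and $f^t$ converges locally uniformly to a positive function $f^\infty$.

**(R2)** Each bivariate marginal equals $W_0e^G$ for some corner function $G$, where $W_0=(\bar u\bar v)^2(\bar u+\bar v)^{-3}$.

By dominated convergence, each marginal $f_S$ is then positive and continuous, and $f_S^t$ converges locally uniformly to the corresponding marginal of $f^\infty$. In particular, the bivariate marginals of $f^\infty$ are tail densities.

**LEMMA 3.** *If $C$ is tail regular and $\epsilon>0$, there is a copula $C'$ with a regular density such that $|C'(B^c)-C(B^c)|\le\epsilon\,e(B)$ for every box $B$.*

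*Proof.* See Appendix A. $\square$

For a regular density, Corollary 1 approximates the first tree in the norm $\|\cdot\|$. The conditional copulas in later trees form a relatively compact set in $L^1$ once the ratios of the conditioning variables are bounded. This takes the place of the compactness theorem of Ref. 3.

### 4.3. Discussion

#### 4.3.1. What Is Not Controlled

Theorem 3 gives no bound on the polynomial degree or the number of bins. Both depend on $C$, $\mathcal V$ and $\epsilon$.

The theorem shows that suitable constraint values exist. We have not proved that matching the moments of an arbitrary tail regular target produces such values. Corollary 2 covers only the correctly specified bivariate case.

Errors beyond level $t$ are measured against the marginal probability $e^{-t}$. Much rarer events, such as joint extremes of a Gaussian copula, are not approximated relative to their own probability.

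#### 4.3.2. Choice of Vine and Bins

The class of approximable copulas does not depend on the vine structure. Unbounded basis functions are needed only on the $d-1$ edges of the first tree. In later trees the bins are defined through ratios, so that finitely many of them serve all levels. The implication from (b) to (a) uses this form of the bins.

## 5. CONCLUSION

With bounded basis functions, a minimum information copula has no tail dependence. Adding one logarithmic function produces tail dependence as soon as its multiplier passes a sharp threshold. Adding polynomials in the corner angle gives explicit control over its shape. Vines built from these copulas, with finitely many ratio bins in the later trees, approximate all box exit probabilities in relative error precisely when the target is tail regular. Rates of approximation, and the tail behavior of moment fitting under misspecification, remain open.

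## APPENDIX A

### Proof of Theorem 1

We usually omit the index $n$. Put $K=e^xW$, $K'=e^yW$, $p=e^x\mu$ and $q=e^y\mu$. By Equation (2), all four kernels are at most $Me^{-\eta|x-y|}$, and at least $c_Re^{-R}$ when $|x-y|\le R$. The kernels $p$ and $q$ are translation invariant, and $\int p\,dy=\int q\,dx=1$.

Write $Kf(x)=\int K(x,y)f(y)\,dy$ and $K'g(y)=\int K'(x,y)g(x)\,dx$. The marginal conditions on $\pi=\alpha\beta W$ read
$$\alpha\,K\beta=1,\qquad\beta\,K'\alpha=1.\tag{A.1}$$
Thus $\beta$ is a fixed point of the map $Tf=1/K'(1/Kf)$, which is monotone and homogeneous of degree one. Each statement below has a counterpart with $x$ and $y$ exchanged. It suffices to consider $0<\epsilon\le\min(\eta,1)/4$.

**Step 1: Corrected levels.** Define positive stochastic matrices by
$$P_{ii'}=\int_{\text{side }i'}p((i,0),y)\,dy,\qquad Q_{i'i}=\int_{\text{side }i}q(x,(i',0))\,dx.$$
Choose row vectors $\chi,\chi'$ with entries at least 1 such that $\chi'=\chi P$ and $\chi=\chi'Q$. Put $\tilde x=x+\ln\chi_i$ for $x$ on side $i$, and $\tilde y=y+\ln\chi'_{i'}$ for $y$ on side $i'$.

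Since $pe^{y-x}=q$, translation invariance gives
$$\int p\,e^{\tilde y-\tilde x}dy=\chi_i^{-1}\sum_{i'}\chi'_{i'}Q_{i'i}=1,$$
and similarly $\int q\,e^{\tilde x-\tilde y}dx=1$. By Jensen's inequality, for $0<b<1$,
$$\int p\,e^{b(\tilde y-\tilde x)}dy\le1,\qquad\int q\,e^{b(\tilde y-\tilde x)}dx>1.\tag{A.2}$$

**Step 2: A barrier.** There are $\kappa\in(0,1)$, $R$ and $n_0$ with the following property. Let $n\ge n_0$, $b\in[\epsilon,2\epsilon]$ and $\tilde y_0\ge R$. If $f>0$ satisfies
$$f(y)\le e^{2\epsilon|\tilde y-\tilde y_0|}\ \text{ on }E,\qquad f(y)\le e^{b(\tilde y-\tilde y_0)}\ \text{ for }|\tilde y-\tilde y_0|\le R,$$
then $Tf(y_0)\le1-\kappa$.

Suppose not. Then there are counterexamples $(n_k,b_k,y_k,f_k)$ with $\kappa=1/k$, $R=k$ and $n_k\ge k$. Passing to a subsequence, we may assume that $b_k\to b$ and $y_k=y_*+t_k$, where $y_*$ is fixed and $t_k\to\infty$. Since $2\epsilon<\eta$, the reverse Fatou lemma and Equation (A.2) give
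$$\limsup_k Kf_k(x+t_k)\le\int p(x,y)e^{b(\tilde y-\tilde y_*)}dy\le e^{b(\tilde x-\tilde y_*)}.$$
Fatou's lemma then gives
$$\liminf_k \frac1{Tf_k(y_k)}\ge\int q(x,y_*)e^{b(\tilde y_*-\tilde x)}dx>1.$$
This contradicts $Tf_k(y_k)>1-1/k$.

**Step 3: A growth bound for fixed $n$.** We show that, for large $n$, both $\alpha(x)e^{-\epsilon x/2}$ and $\beta(x)e^{-\epsilon x/2}$ are bounded.

Take $\kappa$ and $R$ from Step 2 with $\epsilon/2$ in place of $\epsilon$. By Equation (A.1) and the lower bound on $K'$, the function $\beta$ is essentially bounded on bounded sets of levels. Choose $f=\Lambda e^{\epsilon\tilde y/2}$ with $\beta\le f$ almost everywhere on $\{\tilde y<R\}$. By Step 2, $Tf\le(1-\kappa)f$ on $\{\tilde y\ge R\}$.

The probability density $\nu(x,y)=W(x,y)f(y)/Kf(x)$ has marginals $\nu_1=e^{-x}$ and $\nu_2=e^{-y}f/Tf$. Let $S=\{K\beta>Kf\}$ and $S'=\{\beta>f\}$. Then $\pi\le\nu$ on $S\times S'^c$, and $\pi\ge\nu$ on $S^c\times S'$. Writing $\pi_1,\pi_2$ for the marginals of $\pi$, we obtain
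$$\pi_2(S')-\pi_1(S)=\pi(S^c\times S')-\pi(S\times S'^c)\ge\nu_2(S')-\nu_1(S).$$
As $\pi_1=\nu_1$, it follows that $\pi_2(S')\ge\nu_2(S')\ge\pi_2(S')/(1-\kappa)$. So $S'$ is null. The same argument applies to $\alpha$.

The integrals in Equation (A.1) are now finite and positive at every point. We choose the versions of $\alpha$ and $\beta$ for which Equation (A.1) holds everywhere. The growth bounds then hold everywhere too, since $\beta=T\beta\le Tf$ and $Tf$ is bounded on bounded sets of levels.

**Step 4: Proof of (i).** Take $\kappa$ and $R$ from Step 2 for $\epsilon$. Choose $\xi\in(0,1)$ with $e^{2\xi}(1-\kappa)<1$. For $H\ge\epsilon R^2/\xi$, let
$$\omega(r)=\epsilon\big(\sqrt{H^2+r^2}-H\big),\qquad r\ge0.$$
Then $0\le\omega'\le\epsilon$, $0\le\omega''\le\epsilon/H$ and $\omega(r)\ge\epsilon(r-H)$. By Step 3, the function
$$\Phi(x,y)=\ln\alpha(x)+\ln\beta(y)-\epsilon|\tilde x-\tilde y|-\omega(\tilde x)-\omega(\tilde y)$$
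is bounded above. Choose $(x_0,y_0)$ at which it is within $\xi$ of its supremum. Comparing $\Phi(x_0,y)$ with $\Phi(x_0,y_0)$ gives
$$\ln\frac{\beta(y)}{\beta(y_0)}\le\xi+\epsilon\big(|\tilde y-\tilde x_0|-|\tilde y_0-\tilde x_0|\big)+\omega(\tilde y)-\omega(\tilde y_0)\le\xi+2\epsilon|\tilde y-\tilde y_0|.\tag{A.3}$$

Suppose that $\tilde y_0-\tilde x_0\ge R$. By Equation (A.3) and the bound on $\omega''$, the function $f=e^{-2\xi}\beta/\beta(y_0)$ satisfies the conditions of Step 2 with $b=\epsilon+\omega'(\tilde y_0)$. Hence $e^{-2\xi}=f(y_0)=Tf(y_0)\le1-\kappa$, a contradiction. By symmetry, we conclude that $|\tilde x_0-\tilde y_0|<R$.

In the rest of this step, constants do not depend on $n$ or $H$. For $r\ge1$, the lower bound on $K$ gives
$$\int_{|y-y_0|\le r}\beta\le C_r\,K\beta(x_0)=C_r/\alpha(x_0).$$
Let $|x-y_0|\le1$. Splitting $K\beta(x)$ at $|y-y_0|=r$, and using Equation (A.3) on the outer part, we obtain
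$$\frac1{\alpha(x)}\le\frac{MC_r}{\alpha(x_0)}+Ce^{-\eta r/2}\beta(y_0),$$
with $C$ independent of $r$. These points $x$ form a set of measure at least 1, on which $K'(x,y_0)\ge c_1/e$. Since $1/\beta(y_0)=K'\alpha(y_0)$, it follows that
$$\frac{c_1}{e}\,\beta(y_0)\le\frac{MC_r}{\alpha(x_0)}+Ce^{-\eta r/2}\beta(y_0).$$
Fixing $r$ large, we obtain $\alpha(x_0)\beta(y_0)\le C'$. Therefore $\Phi\le\ln C'+\xi$ everywhere. Letting $H\to\infty$ proves (i).

Combining (i) with Equation (A.1), we have for large $n$
$$\frac{\beta(y)}{\beta(y')}=\int K'(x,y')\alpha(x)\beta(y)\,dx\le C_\epsilon e^{\epsilon|y-y'|}.\tag{A.4}$$

**Step 5: Proof of (ii).** Let $n_k,t_k\to\infty$ and put $o=(1,0)$. Define
$$\beta_k(y)=\frac{\beta_{n_k}(y+t_k)}{\beta_{n_k}(o+t_k)},\qquad\alpha_k(x)=\alpha_{n_k}(x+t_k)\,\beta_{n_k}(o+t_k).$$
By (i) and Equations (A.1) and (A.4), these functions and their reciprocals are bounded by $Ce^{\epsilon|\text{level}|}$ on levels at least $-t_k$. Along a subsequence, they converge weak-$*$ on bounded sets.

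The shifted kernels converge locally uniformly to the continuous kernels $p$ and $q$, under a common exponential bound. So the integrals in Equation (A.1) converge locally uniformly, and hence so do $\alpha_k$ and $\beta_k$. The limits solve Equation (A.1) on $\bar E$ with the kernels $p$ and $q$. Let $T_\infty$ be the corresponding map.

Let $\mathcal B$ be the set of positive continuous fixed points $\beta$ of $T_\infty$ that satisfy $\beta(o)=1$ and Equation (A.4) for every $\epsilon$ under consideration. It contains the limit just found. It is invariant under translation followed by renormalization. By the argument just given, it is compact for locally uniform convergence.

We claim that $\mathcal B=\{1\}$. Since $p$ and $q$ are positive, two ordered continuous fixed points of $T_\infty$ that agree at one point are identical. Fix $z\ne0$, and let $\varrho$ be the maximum of $\beta(y+z)/\beta(y)$ over $\beta\in\mathcal B$ and points $y$ of level zero. By translation invariance, $\beta(\cdot+z)\le\varrho\beta$ for all $\beta\in\mathcal B$. For a maximizer, these two fixed points agree at a point, so $\beta(\cdot+z)=\varrho\beta$. Equation (A.4) holds for arbitrarily small $\epsilon$, which forces $\varrho=1$.

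As $z$ is arbitrary, every $\beta\in\mathcal B$ is constant on each side. It agrees somewhere with the constant fixed point $\max\beta$, so $\beta=1$. Then $\alpha=1$ as well.

We have shown that $\pi_n^t\to\mu$ locally uniformly. By (i), $\pi_n^t\le Ce^{-\max(x,y)-\eta|x-y|/2}$ for large $n$. This bound is integrable on $\{\max(x,y)>0\}$, so dominated convergence completes the proof. $\square$

### Proof of Theorem 2

**Part (i).** For $0<\theta<a-1$, put
$$L_{ii'}=\frac1m\int_0^1w^{\theta-1}(1-w)^{a-1-\theta}e^{\gamma_{ii'}}dw,\qquad L'_{ii'}=\frac1m\int_0^1w^{\theta}(1-w)^{a-2-\theta}e^{\gamma_{ii'}}dw.$$
Changing variables to $w$ shows that the function (4) is a tail density exactly when
$$\sum_{i'}\rho_i\rho'_{i'}L_{ii'}=1\ \text{ for all }i,\qquad\sum_i\rho_i\rho'_{i'}L'_{ii'}=\kappa\ \text{ for all }i',\tag{A.5}$$
with $\kappa=1$.

A positive matrix is a strict contraction in Hilbert's projective metric,⁽²¹⁾ and taking reciprocals is an isometry. So for each $\theta$, the map $\rho'\mapsto1/\{L'^{\top}(1/L\rho')\}$ has a unique positive eigenvector up to scale, depending continuously on $\theta$. This solves Equation (A.5) with a continuous function $\kappa(\theta)$.

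Summing the equations shows that $\kappa$ lies between the smallest and largest of the ratios $L'_{ii'}/L_{ii'}$. All these ratios tend to $0$ as $\theta\downarrow0$, and to $\infty$ as $\theta\uparrow a-1$. Hence $\kappa(\theta)=1$ for some $\theta$.

For this $\theta$, set
$$W=\rho_i\rho'_{i'}\,\bar u^{\theta+1}\bar v^{a-\theta}A.\tag{A.6}$$
Then $\mathcal P(W)=\mathcal P(A)$. The kernel $W$ is admissible with $\eta=\min(\theta,a-1-\theta)$, and $W^t\to\mu$ locally uniformly. Theorem 1 gives $\|\pi^t-\mu\|_0\to0$.

For $m=1$, the equation $L=L'$ says that $h$ has mean $1/2$. The likelihood ratio between two values of $\theta$ is a power of $w/(1-w)$, so the mean is strictly increasing and $\theta$ is unique. In the coordinates $r=u+v$ and $w$, the measure $\mu$ is $2w(1-w)h(w)\,dr\,dw$. Integrating over $r\le\min\{u/w,\,v/(1-w)\}$ gives Equation (5).

**Parts (ii) and (iii).** We use only that $G$ is bounded. The density of $(\bar U,\bar V)$ has uniform marginals and is $\asymp d_1(u)d_2(v)(u+v)^{-a}$, where $d_1,d_2$ are the weights averaged over sides. Hence
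$$\frac1{d_1(u)}\asymp\int_0^1\frac{d_2(v)}{(u+v)^a}\,dv,\tag{A.7}$$
and symmetrically. Restricting the integral to $v\ge1/2$ shows that $d_1$ and $d_2$ are bounded above.

If $a<1$, then $\int_0^1(u+v)^{-a}dv$ is bounded in $u$. The marginal equations then bound the weights from below on every side, and (iii) follows.

If $a=1$, put $B_r(u)=\int_u^1d_r(v)\,dv/v$. For $u\le1/2$, the integral in Equation (A.7) is
$$\asymp B_2(u)+u^{-1}\int_0^ud_2\ \asymp\ B_2(u),$$
because $d_2$ is bounded and $B_2(u)\ge B_2(1/2)>0$. Therefore
$$-u(B_1B_2)'=d_1B_2+d_2B_1\asymp1,$$
which gives $B_1B_2\asymp\ln(1/u)$.

Now $d_1(u)d_2(v)\asymp1/\{B_2(u)B_1(v)\}$, and both $B_r$ are decreasing. So this product is at most a multiple of $1/\ln(1/t)$ on $[0,t]^2$, and at least such a multiple on $[t/2,t]^2$. The integral of $(u+v)^{-1}$ over either square is proportional to $t$. This proves (ii). $\square$

### Proof of Corollary 2

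Let $\pi_\lambda$ be the member with multiplier vector $\lambda$. By Lemma 1, the map $\lambda\mapsto\pi_\lambda$ is continuous in $L^1$. The basis functions are bounded by a multiple of $1+x+y$, so they are uniformly integrable over standard densities. Hence their vector of expectations is continuous in $\lambda$.

This map is also injective, by uniqueness of the minimum information copula and linear independence of the basis. By invariance of domain, it is a homeomorphism onto an open set. The strong law of large numbers now shows that the fitted vector $\lambda_n$ eventually exists, is unique, and converges to $\lambda$.

Choose a solution $(\theta_n,\rho_n,\rho_n')$ of Equation (A.5) with $\kappa=1$ for each $\lambda_n$, normalized so that the first entry of $\rho_n'$ is 1. The bounds on $\kappa$ keep $\theta_n$ in a compact subset of $(0,a-1)$ for large $n$. Equation (A.5) then keeps $\rho_n$ and $\rho'_n$ bounded above and away from zero.

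Every subsequence therefore has a further subsequence along which these quantities converge to a solution for $\lambda$. Along it, the kernels (A.6) satisfy the hypotheses of Corollary 1. Thus $\|\pi_{\lambda_n}-\pi_\lambda\|\to0$. $\square$

### Proof of Lemma 3

Let $X\in E^d$ have copula $C$, and let $X^*$ be its largest level. Map $(1,z)$ to $-e^z$ and $(2,z)$ to $e^z$. Under this map, tail regularity says that the measures $e^t\Pr(X-t\in\cdot)$ converge on complements of boxes around the origin of $\mathbb R^d$.

By inclusion–exclusion, they converge on all finite intersections of one-sided coordinate exceedance events. They therefore converge weakly, on sets bounded away from the origin, to a measure $\nu$ (see Ref. 20, Chapter 6). A zero coordinate corresponds to level $-\infty$.

Fix a small $\delta>0$. Choose $R$ such that $de^{-R}\le\delta/4$ and such that $\nu$ gives no mass to points where two finite levels differ by exactly $R$. The last condition excludes only countably many $R$. We modify $X$ in four stages.

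1. Replace each coordinate with $X_j<X^*-R$ by the point $(1,X^*-R)$. Call the result $X'$.
2. Add independent variables to the levels, each with a continuous density $\varphi$ supported in $[0,\delta]$. Call the result $Y$.
3. With probability $\delta$, replace $Y$ by an independent vector whose levels have the Clayton density
$$d!\,e^{\sum_jx_j}\Big(\sum_je^{x_j}-d+1\Big)^{-d-1}.$$
 This density has marginals $e^{-x}$. Give the vector sides that are independent of each other and of the levels. Choose their probabilities so that, in the mixture, each side of each coordinate has probability $1/2$. Stage 1 changes a side with probability at most $\delta/4$, so these probabilities lie in $[1/4,3/4]$.
4. On each side of each coordinate, apply the increasing transformation $\tau_j$ that restores the marginal density $e^{-x}$.

Let $f$ be the density of the result.

**Closeness.** Let $H$ be the set of points on a given side with level above $z\ge0$. Stages 1 and 2 can change whether coordinate $j$ lies in $H$ only if $z-\delta<X_j\le z$ or $X^*>z+R-\delta$. This has probability $O(\delta)e^{-z}$. Stage 3 also changes membership with probability $O(\delta)e^{-z}$.

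After Stage 3, the marginal probability of $H$ is therefore $\{1+O(\delta)\}e^{-z}/2$. Stage 4 is monotone on each side, so it too changes membership with probability $O(\delta)e^{-z}$. All implied constants are absolute.

Each event $\{U_j<s_j\}$ or $\{U_j>1-s_j'\}$ of positive probability corresponds to such a set $H$ or to its complement. In either case its probability is at least $e^{-z}/2$. Summing over these events shows that the probability of $B^c$ changes by $O(\delta)e(B)$.

**Property (R1).** The density of $Y$ is
$$g(y)=\mathbb E\prod_j2\,\mathbf 1\{y_j\text{ and }X_j'\text{ have the same side}\}\,\varphi(y_j-X_j').$$
It is continuous, is $O(e^{-\max_jy_j})$, and vanishes when $\operatorname{spr}(y)>R+\delta$.

Stage 1 commutes with shifts of level and is continuous $\nu$-almost everywhere. So $g^t$ converges pointwise. Uniform continuity of $\varphi$ makes the convergence locally uniform.

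The Clayton density is positive, continuous and at most $d!\,e^{-\max_jx_j-\operatorname{spr}(x)}$. Its shifts converge locally uniformly to a positive limit. Hence the mixture in Stage 3 satisfies the conditions in (R1).

Each marginal of the mixture is $e^{-x}$ times a continuous function that is at least $\delta/2$ and has a finite limit on each side. It follows that $\sigma_j=\tau_j^{-1}$ is continuously differentiable with positive derivative. Moreover $\sigma_j'(x)\to1$ and $\sigma_j(x)-x$ converges on each side. These transformations preserve the conditions in (R1).

**Property (R2).** Put $r_j=e^{\sigma_j(x)-x}$ and $r_k=e^{\sigma_k(y)-y}$. These functions, and $\sigma_j',\sigma_k'$, extend to positive continuous functions of $\bar u$ or $\bar v$ on $[0,1]$. On each pair of sides, the Clayton component contributes to $f_{jk}/W_0$ a positive constant times
$$\sigma_j'\,\sigma_k'\,r_jr_k\,\{r_j(1-w)+r_kw-w\bar v\}^{-3}.$$
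The expression in braces is at least $\max\{r_j(1-w),\,r_kw\}$. So this contribution extends to a positive continuous function on the closure of the set of triples $(\bar u,\bar v,w)$.

The contribution of $g$ is nonnegative and continuous. It vanishes for $w$ near 0 or 1, and it converges at the corner locally uniformly in $w$. Hence it also extends continuously to that closure. By Tietze's extension theorem, $\ln(f_{jk}/W_0)$ is a corner function. $\square$

### Proof of Theorem 3

We use one elementary inequality. Suppose $f,g\ge0$ have the same finite $j$th marginal measure on $\{x_j>t\}$. Then $\int_{x_j>t}|g-f|=2\int_{x_j>t}(f-g)_+$. Hence, for any other index $l$ and any $R$,
$$\int_{x_j>t}|g-f|\le2\int_{x_l>t-R}|g-f|+2\int_{x_j>t,\ x_l\le t-R}f.\tag{A.8}$$

**(a) implies (b).** By Lemma 3 and Equation (6), we may assume that $C$ has a regular density $f$. We construct corner vines $g_n$, tree by tree, such that $\|g_{n,S}-f_S\|\to0$ for the variable set $S$ of every edge.

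*First tree.* By (R2), $f_{jk}=W_0e^G$. Choose corner polynomials $G_n\to G$ uniformly, and put $W_n=W_0e^{G_n}$. These kernels are admissible with common constants, and $W_n^t\to f_{jk}^\infty$ locally uniformly as $n,t\to\infty$. Since $\mathcal P(f_{jk})=f_{jk}$, Corollary 1 gives
$$\|\mathcal P(W_n)-f_{jk}\|\to0.$$
Also, $\mathcal P(W_n)$ is the projection of a kernel (3) with $a=3$.

*Later trees.* Consider an edge $(j,k\,|\,D)$ and fix $l\in D$. Let $c(x_D)$ be the conditional copula density of $f$. For $R>0$, let
$$\Omega_R=\{x_D:\ |x_{l'}-x_l|\le R\text{ for all }l'\in D\}.$$
We claim that $x_D\mapsto c(x_D)\in L^1$ is uniformly continuous on $\Omega_R$, for each choice of sides, in the coordinates $\bar u_l$ and $x_{l'}-x_l$.

To prove this, take a sequence in $\Omega_R$ along which these coordinates converge. If $\bar u_l\to0$, shift all levels down by $x_l$, which does not change the conditional copula. By (R1), the conditional densities of the pair and of each of its components converge locally uniformly. The limits are conditional densities of $f$ or of $f^\infty$, and are positive continuous probability densities.

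By Scheffé's lemma, the marginal distribution functions converge. The quantile functions therefore converge, except possibly at the probability that separates the two sides. So the copula densities converge almost everywhere, and hence in $L^1$. Thus $c(\cdot)$ extends continuously to the compact closure of $\Omega_R$ in these coordinates, which proves the claim.

Fix $\zeta>0$. By (R2), we can choose $R$ such that
$$\int_{x_l>t,\ x_D\notin\Omega_R}f_D\le\zeta e^{-t}\quad\text{for all }t\ge0.$$
By the claim and the density of polynomial copulas, there is an assignment $\hat c(x_D)$ as in Definition 3 such that $\|\hat c(x_D)-c(x_D)\|_1\le\zeta$ on $\Omega_R$. It takes finitely many values, so Lemma 2 applies with a single constant $L$.

Define $g_{n,S}$ by Equation (1) with $\hat c$. Integrating the bound of Lemma 2 over $\{x_l>t\}$ gives
$$\sup_{t\ge0}e^t\int_{x_l>t}|g_{n,S}-f_S|\le(4L+1)\big(\|g_{n,Dj}-f_{Dj}\|+\|g_{n,Dk}-f_{Dk}\|\big)+3\zeta.$$
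The two norms on the right tend to zero by induction. Letting $\zeta=\zeta_n$ decrease to zero slowly enough, we make the left side tend to zero.

Now apply Equation (A.8) with any other index of $S$ in place of $j$. By (R2), its last term is at most $Ce^{-R}e^{-t}$. Letting first $n\to\infty$ and then $R\to\infty$ gives $\|g_{n,S}-f_S\|\to0$.

At the top edge we obtain $\|g_n-f\|\to0$. Let $B$ be a box with $e(B)>0$, and define $t\ge0$ by
$$e^{-t}=\min\big\{1,\ 2\max_j\max(s_j,s_j')\big\}.$$
Up to a null set, $B^c\subset\{\max_jx_j>t\}$, and $e^{-t}\le2e(B)$. So the error in the probability of $B^c$ is at most
$$2\|g_n-f\|\,e(B)\le2d\,\|g_n-f\|\,C(B^c).$$
This proves (b).

**(b) implies (a).** We first show that every corner vine $g$ is tail regular. We prove the following by induction over the edges. There is a function $g_S^\infty\ge0$ on $\bar E^S$, with all univariate marginals $e^{-x}$, such that
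$$\int_{x_j>-R}|g_S^t-g_S^\infty|\to0\quad\text{as }t\to\infty,\text{ for all }j\in S\text{ and all }R.\tag{A.9}$$
For the first tree, this is Theorem 2(i).

Consider a later edge. The functions $g_{Dj}^\infty$ and $g_{Dk}^\infty$ have a common marginal $g_D^\infty$, the limit of $g_D^t$. By the form of the bins, for each $x_D$ the assigned copula $\hat c(x_D+t)$ is eventually constant in $t$. Call its final value $\hat c^\infty(x_D)$. Define $g_S^\infty$ by Equation (1) from $g_{Dj}^\infty$, $g_{Dk}^\infty$ and $\hat c^\infty$.

Shifts preserve the order on $\bar E$, so $g_S^t$ satisfies Equation (1) with the copula $\hat c(x_D+t)$. For $l\in D$, integrate the bound of Lemma 2 over $\{x_l>-R\}$. The first term tends to zero by induction. The second is at most
$$2\int_{x_l>-R}g_D^\infty(x_D)\,\mathbf 1\{\hat c(x_D+t)\ne\hat c^\infty(x_D)\}\,dx_D,$$
which tends to zero by dominated convergence. This proves Equation (A.9) for $l$. Equation (A.8), with $f=g_S^\infty$, extends it to the other indices.

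At the top edge, Equation (A.9) implies the existence of all the limits in Definition 2.

Finally, suppose that (b) holds, and fix $s,s'$. The ratio in Definition 2 for $C$ differs from that for a corner vine by at most $\epsilon\sum_j(s_j+s_j')$, for every $t$. Its upper and lower limits thus differ by at most twice this amount. Since $\epsilon$ is arbitrary, $C$ is tail regular. $\square$
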